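\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Cal}{\textup{\textsc{Cal}}}
\newcommand{\Dist}{\textup{\textsc{Dist}}}

\title{Online Multiclass Calibration with Two Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online calibration over $d$ classes in the two-choice model of \citet{GR22}. In each of $T$ rounds the forecaster announces two forecasts at distance at most $\varepsilon$, and is scored on the one that turns out closer to the outcome. For binary outcomes, a deterministic forecaster then has average calibration error $O(1/T)$. The multidimensional case was left open.

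We show that the fast rate extends to every $d$, up to logarithmic factors, and that determinism does not. Against any adaptive adversary, our randomized forecaster has cumulative $\ell_1$ calibration error
\[
\E[\Cal_T]\le\left(O\!\left(\frac{d\ln (dT)}{\varepsilon}\right)\right)^{d},
\]
whereas single forecasts incur error polynomial in $T$. It offers the second forecast with probability at most $\varepsilon$ per round, and it tolerates noisy comparisons. Conversely, for $d\ge3$ and small $\varepsilon$, deterministic forecasters can be forced to error $T/3$ and randomized ones to $\Omega(\ln T)$, however many nearby forecasts they announce. The upper bound builds on an idea of \citet{DGLR26} from online convex optimization: the gain from comparing two independent samples can pay for the second-order term of exponential weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

Online calibration is a basic model of probabilistic forecasting without statistical assumptions. In round $t=1,\dots,T$, a forecaster announces a point $p_t$ of the simplex $\Delta$ of distributions on $[d]=\{1,\dots,d\}$, and an adversary reveals an outcome $y_t\in[d]$. Among the rounds in which a given $p$ was announced, the class frequencies should be close to $p$. Writing $e_y$ for the $y$-th vertex of $\Delta$, the \emph{calibration error} after $t$ rounds is
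\begin{equation}\label{eq:cal}
\Cal_t=\sum_{p\in\Delta}\|R_t(p)\|_1,
\qquad\text{where}\qquad
R_t(p)=\sum_{s\le t:\;p_s=p}(e_{y_s}-p).
\end{equation}
A deterministic forecaster can be forced to error $\Omega(T)$ \citep{Oakes85}, while randomization gives $\tilde O(T^{d/(d+1)})$ for fixed $d$ \citep{FV98,MS10}. Polynomial growth cannot be avoided: already for $d=2$ the minimax error is $\Omega(T^{0.528})$ \citep{QV21}.

Two earlier works show that a single pairwise comparison can change rates of this kind. \citet{GR22} let a binary forecaster announce two nearby probabilities, and judge calibration on the one closer to the outcome. Equivalently, the forecast is a short interval. They obtain average error $O(1/T)$ beyond the resolution of their grid, with no randomization. A variant due to \citet{ACRS25} has $\Cal_T=O(1/\varepsilon)$ for intervals of length $\varepsilon$. Both arguments find a sign change of the bias along $[0,1]$, and \citet{GR22} leave the multidimensional case open. In a different setting, \citet{DGLR26} study online convex optimization with \emph{pairwise probes}, which tell the learner which of two points has the smaller loss. They observe that the better of two independent samples improves on a single sample by at least the variance of the loss. The same variance is the second-order term in the regret of exponential weights, so the two cancel, even when probes are infrequent and noisy.

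The scoring rule of Gupta and Ramdas is a pairwise probe, and the variance argument makes no use of an order on the domain. This leads us back to their problem:
\begin{center}
\emph{With three or more classes, do two nearby forecasts still give a calibration rate of order $1/T$, and can they still replace randomization?}
\end{center}
Up to logarithmic factors, the answer to the first question is yes. The answer to the second is no.

\subsection{Our Model}\label{sec:model}

We measure closeness in $\ell_1$. Since $\|p-e_y\|_1=2(1-p(y))$, the closer of two forecasts is the one that gave the outcome the higher probability.

\begin{definition}[Menus and probes]\label{def:menu}
A \emph{menu of width $\varepsilon$} is a nonempty compact set $P\subseteq\Delta$ of $\ell_1$-diameter at most $\varepsilon$. Given an outcome $y$, the \emph{scored forecast} is a point of $P$ closest to $e_y$. A menu with two points is a \emph{probe}. A probe is \emph{$\delta$-noisy}, for a known $\delta\in[0,1/2)$, if the farther point is scored instead with probability $\delta$, independently of everything else.
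\end{definition}

The model of \citet{GR22} has $\delta=0$. Our algorithm never creates a tie, and our lower bounds let the forecaster break ties.

\paragraph{Protocol.} Round $t$ runs as follows.
\begin{enumerate}
\item The forecaster draws a menu $P_t$ of width $\varepsilon$.
\item The adversary draws $y_t\in[d]$. It knows the algorithm and everything that happened before round $t$, but not the random choices of round $t$.
\item Both are revealed, and $p_t$ is the scored forecast of $P_t$ given $y_t$.
\end{enumerate}
An adversary is \emph{$\tau$-smooth} if the law of $y_t$ given the past always lies in $\Delta_\tau=\{q\in\Delta:\min_y q_y\ge\tau\}$. Our main bound does not assume smoothness.

\paragraph{Calibration error.} We apply \eqref{eq:cal} to the scored forecasts. The \emph{rate} is $\Cal_T/T$.

\subsection{Our Results and Technical Challenges}

For every fixed $d\ge3$ and small fixed $\varepsilon$, we show that the minimax rate with two choices is $\tilde\Theta(1/T)$, that it is not $O(1/T)$, and that it requires randomization.

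\paragraph{Calibration guarantees.} Theorem~\ref{thm:main} gives a forecaster that satisfies, against every adversary,
\begin{equation}\label{eq:main}
\E\Big[\max_{t\le T}\Cal_t\Big]\le\left(\frac{C\,d\ln(dT)}{\varepsilon(1-2\delta)}\right)^{d}
\end{equation}
for a universal constant $C$. In each round it probes with probability at most $\varepsilon$, and otherwise announces a single forecast. Against $\tau$-smooth adversaries the error is $O(\ln T)$ when $d,\varepsilon,\delta,\tau$ are fixed. For $d\ge3$ we know of no earlier two-choice bound that improves on single forecasts. The theorem also has a consequence in the ordinary protocol, with no probes: the distance to calibration can be kept to $\tilde O(T^{d/(d+2)})$ (Theorem~\ref{thm:dist}).

\paragraph{Our approach.} We run exponential weights on the signed errors of a finite set of forecasts, with a learning rate that does not depend on $T$. Following \citet{DGLR26}, we want comparisons to produce a first-order gain that absorbs the second-order term. Their probe compares the very loss that drives the potential, so the gain is a variance. Our probe compares distances to the outcome, while the potential depends on past errors. The two-sample identity then yields a \emph{covariance} between forecasts and their errors, and this can have either sign.

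We handle the two signs with different actions. For one sign a probe lowers the potential. For the other, the same identity shows that some single forecast lowers it.

\paragraph{Rotating errors and rare classes.} With three classes a further case appears. The errors can circulate around the law of the outcome, so that the covariance vanishes although the errors are large. We remove these patterns with probes that raise the odds of two classes by unequal factors. Lemma~\ref{lem:rigid} shows that no other pattern is left. A second difficulty is that a probe can only act on a class when that class occurs. We therefore space the forecasts geometrically in their odds, which makes both the gain and the second-order term of a class proportional to its probability.

\paragraph{Lower bounds.} Let $d\ge3$ and $\varepsilon\le1/256$. In Appendix~\ref{app:lb} we force $\Cal_T\ge T/3$ on every deterministic forecaster and $\E[\Cal_T]=\Omega(\ln T)$ on every randomized one. Both bounds allow menus of any cardinality. For smooth adversaries we obtain the exact order $\Theta(\ln T)$ of the minimax value of $\E[\max_t\Cal_t]$. For general adversaries the exponent of $\ln T$ lies between $1$ and $d$, and we do not determine it.

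\subsection{On the Adversary and the Definition of Calibration Error}

In the binary case the adversary may see $P_t$ before choosing $y_t$. Our protocol has to exclude this, because for $d\ge3$ such an adversary forces linear error, by the proof of Theorem~\ref{thm:lb}(1).

\citet{GR22} work on a fixed grid and subtract its resolution from the average error. Our forecaster chooses its own grid, and then a fixed tolerance would make the problem trivial: an ordinary randomized forecaster on a finer grid eventually stays within it. We therefore subtract nothing. The logarithmic lower bound refers to this exact error. The linear lower bound survives any tolerance below $1/3$.

\section{Related Work}\label{sec:related}

Calibrated forecasting against an adversary goes back to \citet{FV98}; see \citet{DDFGKO25} for improved binary rates. \citet{Peng25}, \citet{FGMS25} and \citet{FM26} study high-dimensional calibration, where the aim is a mild dependence on $d$ at a given accuracy. We treat the opposite regime, with $d$ fixed and $T$ large. Deterministic forecasters exist for weaker, continuous notions of calibration \citep{KF08,FH21}. The distance to calibration of \citet{BGHN23} is one such notion, and for $d=2$ it can be kept to $O(\sqrt T)$ \citep{QZ24,ACRS25}.

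Pairwise probes in online learning were introduced by \citet{BGIKM23}, who proved regret bounds independent of the horizon. \citet{DGLR26} gave the variance-based analysis from which we start, and \citet{Guan26} studies probes under bandit feedback. These works bound regret against a fixed action, a criterion under which the probe always selects the better point.

Several of our tools are standard. Choosing a forecast by the minimax theorem is an idea of \citet{Hart22}, and \citet{GJNPR22} combine it with an exponential potential. In load balancing, \citet{PTW10} use a hyperbolic cosine potential with a constant rate to analyze processes that only occasionally have two choices. There the scheduler picks the less loaded bin, whereas our choice is made by a rule that ignores the loads.

\section{Main Algorithm and Calibration Guarantees}\label{sec:main}

Algorithm~\ref{alg:main} keeps error counters for a finite set of forecasts, and in each round draws a menu so as to limit the growth of a potential. It has a parameter $\tau\in[1/(dT),1/d]$. Throughout, we set
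\[
n=d-1,\qquad \gamma=\varepsilon(1-2\delta),\qquad h=\frac{\gamma}{100d},\qquad
M=\left\lceil\frac{\ln(1/\tau)}{\ln(1+h)}\right\rceil,\qquad \eta=\frac{h}{6nC_0^n},
\]
where $C_0\ge1$ is the universal constant of Lemma~\ref{lem:rigid}. We assume $\varepsilon\le1$, so $h\le1/200$.

\paragraph{Bins and counters.} A \emph{bin} consists of a reference class $r$ and an integer exponent $m_i\in[-M-2,3]$ for each $i\ne r$. Its odds are $w_r=1$ and $w_i=(1+h)^{m_i}$, and its forecast is $p(y)=w_y/\sum_j w_j$. There are $N=d(M+6)^n$ bins. We write $p$ both for a bin and for its forecast, but keep two bins distinct even if their forecasts coincide.

Bin $p$ has a counter $D_{p,i}$, initially zero, for each $i\ne r$. When $p$ is scored on outcome $y$, this counter is increased by
\[
\xi_{p,i}(y)=\ind{y=i}-w_i\ind{y=r}.
\]
Note that $|\xi_{p,i}|\le2$. The potential is $\Phi=\sum_{p,i}\cosh(\eta D_{p,i})$, and $\Phi_t$ is its value after round $t$.

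\paragraph{Actions.} An \emph{action} is a pair $(a,b)$ of bins such that either $a=b$, or $\|a-b\|_1\le\varepsilon$ and $a(y)\ne b(y)$ for every $y$. Playing it means announcing $\{a,b\}$ with probability $\varepsilon$, and $\{a\}$ otherwise. Let $\Gamma_t(a,b;y)$ be the expected value of $\Phi_t-\Phi_{t-1}$ when $(a,b)$ is played and the outcome is $y$. It can be computed from the counters before round $t$.

\begin{algorithm}[ht]
\caption{Two-Choice Calibration with Exponential Weights}\label{alg:main}
\KwIn{Number of classes $d$, horizon $T$, width $\varepsilon$, noise $\delta$, parameter $\tau$}
Set all counters to zero\;
\For{$t=1,\dots,T$}{
Find a distribution $\pi_t$ on actions that minimizes
$\displaystyle\max_{q\in\Delta_\tau}\E_{(a,b)\sim\pi_t,\;y\sim q}\big[\Gamma_t(a,b;y)\big]$\;
Draw $(a_t,b_t)\sim\pi_t$\;
Announce $\{a_t,b_t\}$ with probability $\varepsilon$, and $\{a_t\}$ otherwise\;
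Observe $y_t$ and the scored bin $p_t$\;
Add $\xi_{p_t,i}(y_t)$ to each counter $D_{p_t,i}$\;
}
\end{algorithm}

The set $\Delta_\tau$ has at most $d$ vertices, so $\pi_t$ is the solution of a linear program of size $O(dN^2)$.

\begin{theorem}\label{thm:main}
There is a universal constant $C\ge1$ with the following property. Let $d,T\ge2$, $\varepsilon\in(0,1]$ and $\delta\in[0,1/2)$, with $\gamma\ge1/T$. Suppose that either $\tau=1/(dT)$ and the adversary is arbitrary, or the adversary is $\tau$-smooth. Then, for every $\beta\in(0,1)$, with probability at least $1-\beta$ Algorithm~\ref{alg:main} satisfies
\[
\max_{t\le T}\Cal_t\le\left(\frac{Cd}{\gamma}\right)^{d}\ln^{d-1}\!\left(\frac1\tau\right)\ln\!\left(\frac{dT}{\beta}\right).
\]
The same bound holds in expectation with $\ln(dT)$ as the last factor.
\end{theorem}

Taking $\tau=1/(dT)$ gives \eqref{eq:main}. If $\gamma<1/T$, then \eqref{eq:main} already follows from $\Cal_t\le2T$.

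By the minimax theorem, it will be enough to find a good action when the law of the outcome is known. So fix the counters and some $q\in\Delta_\tau$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get $\cosh(u+x)\le\cosh u+x\sinh u+x^2\cosh u$. Hence, if $y\sim q$ and $p$ is the bin scored under the action $(a,b)$,
\begin{equation}\label{eq:decomp}
\E_{y\sim q}[\Gamma_t(a,b;y)]\le
\eta\,\underbrace{\E\Big[\sum_i\xi_{p,i}(y)\sinh(\eta D_{p,i})\Big]}_{\text{(A)}}
+\eta^2\,\underbrace{\E\Big[\sum_i\xi_{p,i}(y)^2\cosh(\eta D_{p,i})\Big]}_{\text{(B)}}.
\end{equation}
We evaluate these terms for actions near $q$, and then show that for one such action (A) is negative enough to pay for (B).

\subsection{Drift during non-probing rounds}

Let $r$ be a most likely class under $q$, and let $I=[d]\setminus\{r\}$. For $i\in I$ put
\[
v_i=q_i/q_r\in[\tau,1],\qquad \bar m_i=\lceil\log_{1+h}v_i\rceil\in[-M,0].
\]
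We use three unequally spaced offsets, $o(0)=-2$, $o(1)=0$ and $o(2)=3$. For $k\in\{0,1,2\}^I$, let $p^k$ be the bin with reference class $r$ and exponents $\bar m_i+o(k_i)$. We call these $3^n$ bins \emph{local}. Their rescaled displacements from $q$, and the gaps between consecutive levels, are
\[
\zeta_i(l)=\frac1h\left(\frac{(1+h)^{\bar m_i+o(l)}}{v_i}-1\right),
\qquad g_i(l)=\zeta_i(l+1)-\zeta_i(l).
\]
With $\rho=(1+h)^{\bar m_i}/v_i\in[1,1+h)$ we have $\zeta_i(1)=(\rho-1)/h$, $g_i(0)=\rho(2+h)/(1+h)^2$ and $g_i(1)=\rho(3+3h+h^2)$. Therefore
\begin{equation}\label{eq:levels}
g_i(0)\in[1.9,2],\quad g_i(1)\in[3,3.1],\quad
\zeta_i(0)\in[-2,-0.9],\quad\zeta_i(1)\in[0,1],\quad\zeta_i(2)\in[3,4.1].
\end{equation}
The state of the local bins enters through
\[
\lambda_i(k)=q_i\sinh(\eta D_{p^k,i}),\qquad
L=\max_{i,k}|\lambda_i(k)|,\qquad
s(k)=-\sum_{i\in I}\zeta_i(k_i)\lambda_i(k).
\]

\begin{lemma}\label{lem:single}
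The action $(p^k,p^k)$ has $\textup{(A)}=h\,s(k)$. Every action made of local bins has $\textup{(B)}\le6(1+nL)$.
\end{lemma}

\begin{proof}
Let $w$ be the odds of $p^k$. Since $q_r=q_i/v_i$,
\[
\E_{y\sim q}[\xi_{p^k,i}(y)]=q_i-w_iq_r=-h\,q_i\,\zeta_i(k_i),
\]
which gives the first claim. Next, $w_i\le(1+h)^3$ and $w_i/v_i\le(1+h)^4$, so
\[
\E_{y\sim q}[\xi_{p^k,i}(y)^2]=q_i+w_i^2q_r\le q_i\big(1+(1+h)^7\big)\le3q_i.
\]
The summands in (B) are nonnegative, so we may bound (B) by adding the contributions of both bins of the action. As $\cosh\le1+|\sinh|$, each bin contributes at most $3\sum_{i\in I}(q_i+L)\le3(1+nL)$.
\end{proof}

\subsection{Drift during probing rounds}

Write $1_i$ for the $i$-th unit vector of $\mathbb Z^I$. A \emph{move} is a pair $k,k'\in\{0,1,2\}^I$ of one of two kinds. In a \emph{simple} move, $k'_i>k_i$ for one index $i$ and all other coordinates agree. In a \emph{double} move, $k'=k+1_i+1_j$ with $i\ne j$. If $S$ is the set of coordinates that change, define
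\[
G(k,k')=\sum_{i\in S}\big(\lambda_i(k')-\lambda_i(k)\big).
\]

\begin{lemma}\label{lem:probe}
For every move, $(p^k,p^{k'})$ is an action, and $p^{k'}$ is the closer forecast exactly when $y\in S$. With $\alpha=\varepsilon\delta$, this action has
\[
\textup{(A)}=h\Big((1-\alpha)s(k)+\alpha s(k')+100d\cdot G(k,k')\Big).
\]
\end{lemma}

\begin{proof}
Put $a=p^k$ and $b=p^{k'}$. The move multiplies the odds of class $y$ by a factor $\varphi_y$, which equals $1$ outside $S$ and lies in $[(1+h)^2,(1+h)^5]$ on $S$. Thus
\[
b(y)=\frac{a(y)\varphi_y}{Z},\qquad Z=1+\sum_{i\in S}a(i)(\varphi_i-1)>1.
\]
It follows that $b(y)<a(y)$ for $y\notin S$, and that
\[
\|a-b\|_1=2\sum_y(b(y)-a(y))_+\le2\big((1+h)^5-1\big)\le11h\le\varepsilon.
\]
If $S=\{i\}$, then $Z<\varphi_i$, so $b(i)>a(i)$. If $S=\{i,j\}$, then $b(i)>a(i)$ is equivalent to
\[
\frac{1-a(i)}{a(j)}>\frac{\varphi_j-1}{\varphi_i-1}.
\]
The left side is at least $1+a(r)/a(j)\ge1+(1+h)^{-3}>1.9$. In a double move each factor is $(1+h)^2$ or $(1+h)^3$, so the right side is at most $(3+3h+h^2)/(2+h)<1.6$. Hence $b(i)>a(i)$, and by symmetry $b(j)>a(j)$.

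Given $y$, bin $b$ is therefore scored with probability $\alpha+\gamma\ind{y\in S}$. Writing $X_p(y)=\sum_i\xi_{p,i}(y)\sinh(\eta D_{p,i})$, we obtain
\[
\text{(A)}=(1-\alpha)\,\E_q[X_a]+\alpha\,\E_q[X_b]+\gamma\sum_{i\in S}q_i\big(X_b(i)-X_a(i)\big).
\]
By Lemma~\ref{lem:single}, the two expectations are $h\,s(k)$ and $h\,s(k')$. Since $r\notin S$, we have $X_p(i)=\sinh(\eta D_{p,i})$ for $i\in S$ and $p\in\{a,b\}$. So the last term is $\gamma G(k,k')$, and $\gamma=100dh$.
\end{proof}

We now relate probes to single forecasts. Let $\mu_i$ be the distribution on $\{0,1,2\}$ with
\[
\mu_i(1)=\mu_i(2)=\frac{|\zeta_i(0)|}{2|\zeta_i(0)|+\zeta_i(1)+\zeta_i(2)}.
\]
Then $\zeta_i$ has mean zero under $\mu_i$, and \eqref{eq:levels} shows that all three masses are at least $1/8$. Let $\mu$ be the product of the $\mu_i$. The next lemma is the bilinear form of the two-sample variance identity used by \citet{DGLR26}.

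\begin{lemma}\label{lem:cov}
Let $k\sim\mu$, and let $k^{(i)}$ be obtained from $k$ by redrawing coordinate $i$ independently from $\mu_i$. Then
\[
\E[s(k)]+\sum_{i\in I}\E\Big[\big(\zeta_i(k^{(i)}_i)-\zeta_i(k_i)\big)_+\,G(k,k^{(i)})\Big]=0,
\]
where the product is read as zero unless $(k,k^{(i)})$ is a simple move.
\end{lemma}

\begin{proof}
Since $\zeta_i$ has mean zero, conditioning on the other coordinates gives
\[
\E[\zeta_i(k_i)\lambda_i(k)]=\frac12\,\E\Big[\big(\zeta_i(k_i^{(i)})-\zeta_i(k_i)\big)\big(\lambda_i(k^{(i)})-\lambda_i(k)\big)\Big].
\]
The pair $(k,k^{(i)})$ is exchangeable and the product is symmetric in it. We may thus drop the factor $1/2$ and restrict to the event $k^{(i)}_i>k_i$. As $\zeta_i$ is increasing, summing over $i$ proves the claim.
\end{proof}

So any average drift of the single forecasts is matched by an opposite gain from probes. To pay for (B), we need a gain proportional to $L$.

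\begin{lemma}\label{lem:rigid}
There is a universal constant $C_0\ge1$ such that, whatever the real numbers $\lambda_i(k)$ are, at least one of the quantities
\[
s(k)\quad\big(k\in\{0,1,2\}^I\big),\qquad
(1-\alpha)s(k)+\alpha s(k')+100d\cdot G(k,k')\quad\big((k,k')\text{ a move}\big)
\]
is at most $-L/C_0^n$.
\end{lemma}

\begin{proof}
Let $\kappa\ge0$ be the least nonnegative number such that all the listed quantities are at least $-\kappa$. It suffices to prove $L\le C_0^n\kappa$. Indeed, if $L=0$ all the quantities vanish, and if $L>0$ this forces $\kappa>0$, so their minimum is $-\kappa$.

Write $x\gtrsim0$ if $x\ge-c^n\kappa$, and $x\approx x'$ if $|x-x'|\le c^n\kappa$. Here $c$ is a universal constant, which we enlarge a number of times that does not depend on $n$. We use the following observation three times.
\begin{itemize}
\item[$(\ast)$] Suppose that at most $c^n$ numbers are each $\gtrsim0$, and that a linear combination of them with coefficients in $[c^{-n},c^n]$ is at most $c^n\kappa$. Then each of them is $\approx0$.
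\end{itemize}
To see this, isolate one term and apply the lower bound to all the others.

\medskip\noindent\textbf{Step 1: simple moves.}
By the definition of $\kappa$, we have $s+\kappa\ge0$, and every move satisfies
\begin{equation}\label{eq:Glower}
G(k,k')\ge-\frac{(1-\alpha)(s(k)+\kappa)+\alpha(s(k')+\kappa)}{100d}.
\end{equation}
Insert this in Lemma~\ref{lem:cov}. The increments of $\zeta_i$ are at most $6$, and both $k$ and $k^{(i)}$ have law $\mu$, so
\[
\E[s]\le\frac{6n}{100d}\,\E[s+\kappa]\le\frac12\,\E[s+\kappa].
\]
Hence $\E[s]\le\kappa$. Every atom of $\mu$ has mass at least $8^{-n}$, so $(\ast)$ and then \eqref{eq:Glower} give
\begin{equation}\label{eq:s0}
s(k)\approx0\ \text{ for every }k,\qquad G(k,k')\gtrsim0\ \text{ for every move.}
\end{equation}
The sum over $i$ in Lemma~\ref{lem:cov} equals $-\E[s]\le\kappa$. Every simple move appears in it with a coefficient between $8^{-n-1}$ and $6$. By $(\ast)$, $G\approx0$ on simple moves, that is,
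\begin{equation}\label{eq:own}
\lambda_i(k)\approx\lambda_i(k')\quad\text{whenever $k$ and $k'$ differ only in coordinate $i$.}
\end{equation}

\noindent\textbf{Step 2: double moves.}
This step is empty if $n=1$. Let $\partial_jf(k)=f(k+1_j)-f(k)$, and fix $i\ne j$ in $I$. By \eqref{eq:own}, if $k_i,k_j\in\{0,1\}$ then
\begin{equation}\label{eq:double}
G(k,k+1_i+1_j)\approx\partial_j\lambda_i(k)+\partial_i\lambda_j(k).
\end{equation}
In this step, averages are taken under $\mu$ over the coordinates other than $i$ and $j$. Let $F(l')$ be the average of $\lambda_i$ at $(k_i,k_j)=(0,l')$, and let $H(l)$ be the average of $\lambda_j$ at $(k_i,k_j)=(l,0)$.

Average the relation $s(k)\approx0$ at $(k_i,k_j)=(l,l')$. For $u\notin\{i,j\}$, the term $\zeta_u\lambda_u$ has average $\approx0$, by \eqref{eq:own} and because $\zeta_u$ has mean zero. Applying \eqref{eq:own} to the other two terms, we get
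\[
\zeta_i(l)F(l')+\zeta_j(l')H(l)\approx0\qquad\text{for all }l,l'\in\{0,1,2\}.
\]
Put $\vartheta=-H(2)/\zeta_i(2)$, and recall that $\zeta_i(2),\zeta_j(2)\ge3$. Taking $l=2$ gives $F(l')\approx\vartheta\zeta_j(l')$. Taking $l'=2$ then gives $H(l)\approx-\vartheta\zeta_i(l)$. Consequently, for $l,l'\in\{0,1\}$, the average of \eqref{eq:double} at $(k_i,k_j)=(l,l')$ is
\[
\approx\vartheta\big(g_j(l')-g_i(l)\big).
\]
By \eqref{eq:s0} this is $\gtrsim0$. By \eqref{eq:levels}, the factor in parentheses is at least $1$ for $(l,l')=(0,1)$ and at most $-1$ for $(l,l')=(1,0)$. Hence $\vartheta\approx0$, and all four averages are $\approx0$. Now $(\ast)$ shows that $G\approx0$ on each of these double moves, so
\begin{equation}\label{eq:skew}
\partial_j\lambda_i(k)\approx-\partial_i\lambda_j(k)\qquad\text{whenever }k_i,k_j\in\{0,1\}.
\end{equation}

\noindent\textbf{Step 3: second differences.}
Fix $j$, and fix $k$ with $k_j=0$. For $i\ne j$ with $k_i\le1$, \eqref{eq:skew} and \eqref{eq:own} give
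\[
\partial_j\lambda_i(k+1_j)\approx-\partial_i\lambda_j(k+1_j)\approx-\partial_i\lambda_j(k)\approx\partial_j\lambda_i(k).
\]
Thus $\partial_j^2\lambda_i(k)\approx0$, and by \eqref{eq:own} this also holds when $k_i=2$. Taking the second difference of $s\approx0$ in coordinate $j$, and using \eqref{eq:own} for $\lambda_j$, we find
\[
0\approx-\partial_j^2s(k)=\partial_j^2(\zeta_j\lambda_j)(k)+\sum_{i\ne j}\zeta_i(k_i)\,\partial_j^2\lambda_i(k)
\approx\big(g_j(1)-g_j(0)\big)\lambda_j(k).
\]
Since $g_j(1)-g_j(0)\ge1$, we have $\lambda_j(k)\approx0$. By \eqref{eq:own}, the restriction $k_j=0$ can be dropped. This proves $L\le C_0^n\kappa$.
\end{proof}

\subsection{Proving the calibration bound}

We first combine the two preceding subsections into a bound for one round.

\begin{lemma}\label{lem:step}
Under either hypothesis of Theorem~\ref{thm:main}, the expectation of $\Phi_t$ given the past is at most $(1+1/T)\Phi_{t-1}+1$.
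\end{lemma}

\begin{proof}
Fix $q\in\Delta_\tau$. By Lemmas~\ref{lem:single}, \ref{lem:probe} and~\ref{lem:rigid}, some action made of local bins has $\text{(A)}\le-hL/C_0^n$. For this action, \eqref{eq:decomp} and the choice of $\eta$ give
\[
\E_{y\sim q}[\Gamma_t(a,b;y)]\le-\frac{\eta hL}{C_0^n}+6\eta^2(1+nL)=6\eta^2\le1.
\]
There are finitely many actions, and $\Delta_\tau$ is convex and compact. By the minimax theorem, the function $\bar\Gamma(y)=\E_{(a,b)\sim\pi_t}[\Gamma_t(a,b;y)]$ therefore satisfies $\E_q[\bar\Gamma]\le1$ for all $q\in\Delta_\tau$. This proves the lemma for smooth adversaries.

Now let $\tau=1/(dT)$ and fix any $y$. Mixing $e_y$ with the uniform distribution, with weight $1/T$ on the latter, gives some $q\in\Delta_\tau$. In one round each term of $\Phi$ changes by a factor in $[e^{-2\eta},e^{2\eta}]$, so $|\bar\Gamma|\le\Phi_{t-1}/2$. Hence
\[
\bar\Gamma(y)\le\E_q[\bar\Gamma]+\frac2T\max_{y'}|\bar\Gamma(y')|\le1+\frac{\Phi_{t-1}}T.\qedhere
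\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:step}, $(1+1/T)^{-t}(\Phi_t+T)$ is a nonnegative supermartingale, and it starts at $nN+T$. By the maximal inequality for such processes, with probability at least $1-\beta$ we have $\Phi_t\le e(nN+T)/\beta$ for all $t\le T$. Since $\cosh u\ge e^{|u|}/2$, on this event every counter satisfies at all times
\[
|D_{p,i}|\le\frac1\eta\ln\frac{2e(nN+T)}{\beta}.
\]

It remains to pass from counters to calibration error. Fix a bin $p$ with reference class $r$ and odds $w$. Let $c_y$ be the number of rounds so far in which $p$ was scored on outcome $y$, and set $D_{p,r}=0$. Then $c_y=D_{p,y}+w_yc_r$ for every $y$, and hence
\[
c_y-p(y)\sum_jc_j=D_{p,y}-p(y)\sum_jD_{p,j}.
\]
The error vector of the bin thus has $\ell_1$ norm at most $2\sum_i|D_{p,i}|$. Merging bins that carry the same forecast can only reduce the sum of these norms, so
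\[
\max_{t\le T}\Cal_t\le\frac{2nN}{\eta}\ln\frac{2e(nN+T)}\beta.
\]
Here $N=d(M+6)^{d-1}$ with $M+6=O(d\ln(1/\tau)/\gamma)$, and $1/\eta=600dnC_0^n/\gamma$. Since $\gamma\ge1/T$ and $\tau\ge1/(dT)$, the logarithm is $O(d\ln(dT/\beta))$. Absorbing the factors polynomial in $d$ into $C^d$ gives the stated bound. Integrating over $\beta$ and enlarging $C$ gives the bound in expectation.
\end{proof}

\subsection{Distance to Calibration without Probes}

In the ordinary protocol the forecaster announces one forecast $a_t$ per round. Its \emph{distance to calibration} $\Dist_T$ is the minimum of $\sum_t\|a_t-a'_t\|_1$ over all sequences $(a'_t)$ with zero calibration error on the realized outcomes. \citet{ACRS25} bound this quantity for $d=2$ by simulating a two-choice forecaster. We use the same reduction. Because our probes are both narrow and rare, it costs only $\varepsilon^2$ per round.

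\begin{theorem}\label{thm:dist}
For all $d,T\ge2$ there is a randomized forecaster in the ordinary protocol such that, against every adversary,
\[
\E[\Dist_T]=O\big(d^2\ln^2(dT)\,T^{d/(d+2)}\big).
\]
\end{theorem}

\begin{proof}
Let $\Lambda=Cd\ln(dT)$ and $\varepsilon=\Lambda T^{-1/(d+2)}$. If $\varepsilon>1$, the claim follows from $\Dist_T\le2T$. Otherwise, run Algorithm~\ref{alg:main} with $\delta=0$ and $\tau=1/(dT)$, but announce only $a_t$. The scored bin $p_t$ is computed privately once $y_t$ is known.

Let $a'_t$ be the empirical distribution of the outcomes over all rounds whose scored forecast equals $p_t$. This sequence has zero calibration error, and $\sum_t\|p_t-a'_t\|_1=\Cal_T$. Moreover, $p_t\ne a_t$ with probability at most $\varepsilon$, and always $\|p_t-a_t\|_1\le\varepsilon$. By the triangle inequality and \eqref{eq:main},
\[
\E[\Dist_T]\le\varepsilon^2T+(\Lambda/\varepsilon)^d=(\Lambda^2+1)\,T^{d/(d+2)}.\qedhere
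\]
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The two-choice theorem of \citet{GR22} has a multiclass analogue. For any fixed number of classes, a second nearby forecast reduces the cumulative calibration error from polynomial to polylogarithmic in $T$. Two features of the binary theorem are lost as soon as $d=3$: the error is no longer bounded, and randomization is needed. Larger menus restore neither.

Several quantitative questions remain. Our bound pays a factor $\ln^{d-1}T$ for covering very rare classes, and we do not know how much of it is necessary. We have also not shown that the dependence on $\varepsilon$ and $d$ is optimal. Finally, Euclidean distance orders forecasts differently from $\ell_1$ when $d\ge3$, and our proofs do not cover that scoring rule.

\clearpage
{\noindent\LARGE\bf Appendix}
\appendix

\section{Lower Bounds}\label{app:lb}

The bounds in this appendix hold for a more powerful forecaster than ours. It may announce a menu of any cardinality in every round, there is no noise, and it breaks ties as it wishes.

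\begin{theorem}\label{thm:lb}
Let $d\ge3$, $T\ge d^2$ and $\varepsilon\le1/256$, and consider any forecaster whose menus have width $\varepsilon$.
\begin{itemize}
\item[(1)] If it is deterministic, some outcome sequence gives $\Cal_T\ge T/3$.
\item[(2)] If the outcomes are independent and uniform on $[d]$, then $\E[\max_{t\le T}\Cal_t]\ge\frac1{10}\lfloor\frac12\log_dT\rfloor$.
\item[(3)] Some adversary forces $\E[\Cal_T]\ge\frac1{15}\lfloor\frac12\log_3T\rfloor$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\ell:\Delta\to\{1,2,3\}$ be the labeling of Lemma~\ref{lem:label} below. Put $A(p)=\{\ell(p)\}\cup\{4,\dots,d\}$ and
\[
U_t=\sum_{s\le t}\Big(p_s\big(A(p_s)\big)-\ind{y_s\in A(p_s)}\Big)=-\sum_p\sum_{y\in A(p)}R_t(p)_y.
\]
The coordinates of each $R_t(p)$ sum to zero, so $|U_t|\le\Cal_t/2$. Call round $t$ a \emph{miss} if $y_t\notin A(p_t)$. By part (i) of the lemma, a miss increases $U$ by at least $1/6$.

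Condition on the past and on the forecaster's random choices for round $t$, including those used for ties. This determines the forecast $x^y$ that would be scored on outcome $y$. The points $x^1,x^2,x^3$ belong to the menu, and $x^y$ maximizes coordinate $y$ over it. By part (ii) of the lemma, at least one outcome in $\{1,2,3\}$ makes the round a miss.

For (1), choose such an outcome in every round. Then $U_T\ge T/6$, so $\Cal_T\ge T/3$.

For (2) and (3), let the outcomes be independent and uniform on $[c]$, where $c\in\{3,d\}$. Put $J=\lfloor\frac12\log_cT\rfloor$, so that $1\le J\le\sqrt T/2$. The horizon contains at least $\sqrt T$ disjoint blocks of $J$ consecutive rounds. Given the past, a block consists only of misses with probability at least $c^{-J}\ge T^{-1/2}$. So with probability at least $1-1/e$ some block does. Across that block $U$ grows by at least $J/6$. At one of its ends we then have $|U_t|\ge J/12$, and hence $\Cal_t\ge J/6$. Taking $c=d$ proves (2).

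For (3), take $c=3$ and stop early, in the manner of \citet{QV21}. Define the deficit of class $y$ as $\sum_p\max\{0,-R_t(p)_y\}$. The $d$ deficits sum to $\Cal_t/2$. At the first time that $\Cal_t\ge J/6$, the adversary picks a class of least deficit and plays it in all remaining rounds. The deficits of the other classes can no longer decrease, so $\Cal_T\ge(1-1/d)J/6\ge J/9$. This happens with probability at least $1-1/e$, which proves (3).
\end{proof}

It remains to construct the labeling. Far from the center it names the most likely of the first three classes, and near the center it names the least likely. The two rules are joined by a half turn, so that all three labels meet only at the center.

\begin{lemma}\label{lem:label}
For $d\ge3$ there is a measurable map $\ell:\Delta\to\{1,2,3\}$ with the following properties.
\begin{itemize}
\item[(i)] Every $p\in\Delta$ satisfies $p(\ell(p))+\sum_{y\ge4}p(y)\ge1/6$.
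\item[(ii)] Let $x^1,x^2,x^3\in\Delta$ have pairwise $\ell_1$ distances at most $1/256$, and suppose that $x^y(y)\ge x^{y'}(y)$ for all $y,y'\in\{1,2,3\}$. Then $\ell(x^y)\ne y$ for some $y$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u_1,u_2,u_3$ be unit vectors in the plane at mutual angles $2\pi/3$. Put $z(p)=\sum_{y\le3}p(y)u_y$ and $\sigma(p)=\sum_{y\le3}p(y)$, so that
\begin{equation}\label{eq:coord}
\langle z(p),u_y\rangle=\frac{3p(y)-\sigma(p)}2,\qquad |z(p)-z(p')|\le\|p-p'\|_1.
\end{equation}
Let $\theta:[0,\infty)\to[0,\pi]$ equal $\pi$ on $[0,1/8]$, equal $0$ on $[1/4,\infty)$, and be linear in between. Let $W(z)$ be the rotation of $z$ by the angle $\theta(|z|)$. The function $\theta$ is $8\pi$-Lipschitz, and $\theta(|z|)\ne\theta(|z'|)$ requires $\min\{|z|,|z'|\}\le1/4$. Hence
\[
|W(z)-W(z')|\le|z-z'|+\tfrac14\cdot8\pi\,|z-z'|\le8|z-z'|.
\]
Define $\ell(p)$ as the smallest $y$ that maximizes $\langle W(z(p)),u_y\rangle$.

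We prove (i). If $|z(p)|\ge1/4$, then $\ell(p)$ is a most likely class among the first three, so $p(\ell(p))\ge\sigma(p)/3$. Otherwise, \eqref{eq:coord} gives $p(y)\ge\sigma(p)/3-1/6$ for every $y\le3$. In both cases
\[
p(\ell(p))+1-\sigma(p)\ge\frac56-\frac23\sigma(p)\ge\frac16.
\]

For (ii), suppose that $\ell(x^y)=y$ for all three $y$, and write $W^y=W(z(x^y))$. These three vectors are within $1/32$ of one another. Every nonzero vector in the plane makes an angle of at most $\pi/3$ with some $u_y$, so $\langle W^y,u_y\rangle\ge|W^y|/2\ge0$. Since $u_1+u_2+u_3=0$, for each $y'$ we get
\[
0=\sum_{y\le3}\langle W^{y'},u_y\rangle\ge\frac{|W^{y'}|}2-\frac2{32}.
\]
Thus $|z(x^{y'})|=|W^{y'}|\le1/8$, and so $W^{y'}=-z(x^{y'})$. By \eqref{eq:coord}, $y'$ is a least likely class among the first three under $x^{y'}$. Together with the hypothesis, this gives
\[
x^y(y)\ge x^{y'}(y)\ge x^{y'}(y')\qquad\text{for all }y,y'\in\{1,2,3\}.
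\]
Exchanging $y$ and $y'$ shows that all nine numbers $x^{y'}(y)$ are equal. Then $z(x^1)=z(x^2)=z(x^3)$, so the three labels coincide, a contradiction.
\end{proof}

\section{A Deterministic Algorithm under a Stronger Scoring Rule}\label{app:sperner}

For large menus, Theorem~\ref{thm:lb} relies on the closest forecast being the one scored. To see this, suppose instead that the forecaster may pick the scored point of its menu after seeing $y_t$. Determinism then becomes possible, but only with $d$ choices. The construction below extends the binary argument of \citet{GR22} and \citet{ACRS25} to a triangulated simplex, a device used for calibration by \citet{KF08}.

\begin{theorem}\label{thm:sperner}
Suppose the forecaster picks $p_t\in P_t$ after seeing $y_t$. Let $V$ be the vertex set of a triangulation of $\Delta$ whose cells have $\ell_1$-diameter at most $\varepsilon$. Then a deterministic forecaster with menus of $d$ points and width $\varepsilon$ guarantees $\Cal_T\le2d|V|$ for every $T$. With menus of at most $d-1$ points, of any width, every deterministic forecaster can be forced to $\Cal_T\ge2T/d$.
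\end{theorem}

\begin{proof}
Sperner's lemma states that if every $p\in V$ is labeled by a class in its support, then some cell carries all $d$ labels. The forecaster maintains two invariants: $R_t(p)$ vanishes outside the support of $p$, and all its coordinates are at most $1$.

The coordinates of $R_{t-1}(p)$ sum to zero. So in round $t$ the forecaster can label each $p\in V$ by a class $y$ in its support with $R_{t-1}(p)_y\le0$. It announces the vertices of a fully labeled cell, and then picks the vertex labeled $y_t$. This preserves both invariants. Hence $\|R_T(p)\|_1\le2d$ for every $p\in V$.

For the second claim, let $\ell(p)$ now be a most likely class of $p$. A menu with at most $d-1$ points omits some label, and the adversary plays that class. Define $U_t$ as in Appendix~\ref{app:lb}, with $A(p)=\{\ell(p)\}$. Every round adds at least $1/d$ to $U_t$, so $\Cal_T\ge2U_T\ge2T/d$.
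\end{proof}

\end{document}
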